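# Left deviations of suprema of empirical processes are caused by few observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be the supremum of a centered empirical process with independent and identically distributed observations and a square integrable envelope. We prove that, with probability at least $1-u$, the deviation of $Z$ below its mean is accounted for by at most $\log(1/u)$ observations, up to a sub-Gaussian term. This yields a two-sided estimate, with absolute constants, for the moments of order $p\ge2$ of $(\mathbb E[Z]-Z)_+$. If the negative parts of the functions are bounded in weak $\mathbb L^\ell$ with $\ell>2$, then $r$ observations suffice up to a remainder in weak $\mathbb L^{(r+1)\ell}$, and this order is optimal. We deduce a criterion for the existence of left moments, and exact left tail asymptotics for regularly varying multipliers of index larger than 2.

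## 1 Introduction and notations

Let $X_1,X_2,\dots$ be independent random variables with common law $P$ on a measurable space $\mathcal X$, and let $\mathscr F$ be a countable class of measurable real functions on $\mathcal X$. We always assume that
$$P(f)=0\ \text{ for } f\in\mathscr F,\qquad 0<\sigma^2:=\sup_{f\in\mathscr F}P(f^2)<\infty,\qquad \Phi:=\sup_{f\in\mathscr F}|f|<\infty. \tag{1.1}$$
For a finite set $I$ of indices, put $X_I:=(X_k)_{k\in I}$ and
$$Z_I:=\sup_{f\in\mathscr F}\sum_{k\in I}f(X_k).$$
We write $[n]:=\{1,\dots,n\}$, $Z_j:=Z_{[j]}$ and $Z:=Z_n$, with $Z_\varnothing=Z_0=0$. As usual, $x_+:=\max(x,0)$ and $x_-:=(-x)_+$.

Marchina [12] (see also [13]) studied the left deviations of $Z$ when $\Phi\in\mathbb L^2$. Suppose that $\Phi^-:=\sup_f f_-$ satisfies $P(\Phi^->y)\le(\Lambda/y)^\ell$ for all $y>0$ and some $\ell>2$. He proves that, with probability at least $1-u$,
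$$\mathbb E[Z]-Z\le\sqrt{2\log(1/u)}\,\big(\sigma\sqrt n+\sqrt{V_n}\big)+\mu_\ell\,n^{1/\ell}\Lambda\,u^{-1/\ell}. \tag{1.2}$$
Here $\mu_\ell=2+\max(4/3,\ell/3)$, and $V_n$ is the corrective term of Definition 1.1 below.

The last term of (1.2) is the price of one exceptional observation. On the right of the mean this is the correct picture, since $Z_+\in\mathbb L^p$ if and only if $(Z_1)_+\in\mathbb L^p$. On the left, all the competing sums must be lowered together, and one observation may be unable to do this. In Example 4.2 every function of the class has left tail index $\alpha$, while the left tail index of $Z$ is an arbitrary multiple of $\alpha$.

We therefore ask: *how many observations does it take to pull the supremum down?* The answers involve no entropy condition.

- If $\Phi\in\mathbb L^2$, then at level $u$ it takes at most $\log(1/u)$ observations, up to a sub-Gaussian term. There is a matching lower bound.
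- If moreover the functions $f_-$ are bounded in weak $\mathbb L^\ell$, $\ell\ge2$, then accounting for $r$ observations replaces $u^{-1/\ell}$ in (1.2) by $u^{-1/((r+1)\ell)}$, with other constants.
- If the functions $f_-$ are bounded in $\mathbb L^\ell$, $\ell\ge2$, the existence of a left moment of order $p\ge 2$ for all $n$ is decided by a sample of size $\lceil p/\ell\rceil-1$. No smaller size works in general.
- For bounded classes with regularly varying multipliers of index larger than 2, we find an exact equivalent of the left tail beyond the scale $\mathbb E[Z]+\sqrt{n\log(n+1)}$.

The first two points are treated in Section 2, and the other two in Sections 3 and 4. Section 5 contains the proofs.

Exponential bounds for the left tail are due to Klein [7] and Klein and Rio [8]. For heavy tails, see Boucheron, Bousquet, Lugosi and Massart [1], Lederer and van de Geer [10] and Marchina [12, 13]. To our knowledge, the polynomial term in the available general inequalities is always that of a single observation. The closest results in spirit concern norms and real sums. Hoffmann-Jørgensen [6] isolates the largest summand, and Talagrand [15] isolates the sum of the largest ones; see also Hitczenko and Montgomery-Smith [5]. For the left tail of a supremum the sizes of the summands are not the relevant quantity, and we use their joint effect on $Z$ instead. Asymptotics with several big jumps are known under regularity assumptions on the tails: see Rhee, Blanchet and Zwart [14] for sample paths, and Das and Fasen-Hartmann [3] and Gantert, Prochno and Tuchel [4] for random vectors.

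Our proofs use the martingale decomposition of [12, 13]. The new ingredient is an exploration of the sample in which the observations already selected decide which others count as large. The associated counting argument is in the spirit of Kleitman and Winston [9] and of sample compression [11].

We end this section with the quantities used in the statements. Put $E_k:=\mathbb E[Z_k]/k$. Averaging over the subsamples of size $k-1$ shows that $E_k$ is nonincreasing. Also $0\le E_k\le P(\Phi)$.

**Definition 1.1** ([12])**.** Assume that $\Phi\in\mathbb L^2$. Let $Q$ be the nonincreasing càdlàg function on $]0,1[$ which has the law of $2\Phi(X_1)$ under Lebesgue measure. Let $q_k$ be the smallest number such that $\zeta_k:=Q\,\mathbf 1_{]0,q_k[}$ has mean $E_k$. Set
$$V_n:=\sum_{k=1}^n\mathbb E[\zeta_k^2]\qquad\text{and}\qquad s_n:=\sigma\sqrt n+\sqrt{V_n}.$$

One always has $V_n\le4nP(\Phi^2)$, and $V_n=o(n)$ if $E_n\to0$.

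**Definition 1.2.** For an integer $r\ge0$, set
$$J_r^0:=\max_{I\subset[n],\,|I|\le r}(-Z_I),\qquad J_r:=\max_{I\subset[n],\,|I|\le r}\big(\mathbb E[Z]-\mathbb E[Z\mid X_I]\big),$$
the second quantity being defined when $\Phi$ is integrable.

Thus $J_r$ is the largest drop in the forecast of $Z$ that can be produced by revealing at most $r$ observations. Jensen's inequality and subadditivity give $Z_I\le\mathbb E[Z\mid X_I]\le Z_I+\mathbb E[Z]$. Hence
$$0\le J_r^0\le J_r\le J_r^0+\mathbb E[Z]. \tag{1.3}$$

**Notation 1.3.** Let $\mathscr C$ be the convex hull of $\mathscr F$. For $\ell\ge2$, set
$$\Lambda_\ell:=\sup_{g\in\mathscr C}\ \sup_{y>0}\ y\,P(g<-y)^{1/\ell}.$$

By convexity, $\Lambda_\ell\le\sup_f\|f_-\|_\ell$, so that $\Lambda_2\le\sigma$. Since weak $\mathbb L^\ell$ is normable, $\Lambda_\ell$ is finite exactly when the functions $f_-$ are bounded in weak $\mathbb L^\ell$. In the setting of (1.2), $\Lambda_\ell\le\Lambda$.

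## 2 Fuk–Nagaev type inequalities of higher order

### 2.1 General inequalities

**Theorem 2.1.** *Let $\ell\ge2$ be such that $\Lambda_\ell<\infty$. Let $r\ge0$ be an integer, let $u\in\,]0,1[$, and put*
$$W:=\ell\,(r+1)^{1-1/\ell}\,n^{1/\ell}\Lambda_\ell\;u^{-1/((r+1)\ell)}.$$
*Then*
$$\mathbb P\Big(-Z>J_r^0+\sigma\sqrt{2n\log(6/u)}+9W\Big)\le u. \tag{a}$$
*If moreover $\Phi\in\mathbb L^2$, then*
$$\mathbb P\Big(\mathbb E[Z]-Z>J_r+\sqrt{2\log(6/u)}\,\big(\sigma\sqrt n+3\sqrt{V_n}\big)+9W\Big)\le u. \tag{b}$$

Since $J_0=0$, the case $r=0$ of (b) gives (1.2) up to numerical constants. Each additional observation gains $\ell$ orders of integrability, and the Gaussian term does not depend on $r$. Inequality (a) needs no integrability of the envelope.

Letting $r$ depend on $u$ makes the whole remainder sub-Gaussian, with second moments only.

**Corollary 2.2.** *For any $u\in\,]0,1[$, with probability at least $1-u$,*
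$$Z\ge\min_{|I|\le\log(1/u)}Z_I-32\,\sigma\sqrt{n\log(6/u)}. \tag{a}$$
*If $\Phi\in\mathbb L^2$, then with probability at least $1-u$,*
$$Z\ge\min_{|I|\le\log(1/u)}\mathbb E[Z\mid X_I]-32\,s_n\sqrt{\log(6/u)}. \tag{b}$$
*The minima are over subsets of $[n]$.*

The next result shows that the term $J_r$ is necessary for every class, and not only in the worst case.

**Theorem 2.3.** *Assume that $\Phi\in\mathbb L^2$. For any integer $r\ge1$, any $\theta\in\,]0,1/2]$ and any real $x$,*
$$\mathbb P\Big(\mathbb E[Z]-Z\ge x-5s_n\sqrt{r/\theta}\Big)\ge e^{-3r\theta}\,\mathbb P(J_r>x).$$

### 2.2 Moment inequalities

**Corollary 2.4.** *Assume that $\Phi\in\mathbb L^2$ and let $p\ge2$. Then*
$$\tfrac12\|J_{\lfloor p\rfloor}\|_p-12\,s_n\sqrt p\ \le\ \|(\mathbb E[Z]-Z)_+\|_p\ \le\ \|J_{\lfloor p\rfloor}\|_p+33\,s_n\sqrt p. \tag{a}$$
*If $\ell\ge2$, $\Lambda_\ell<\infty$ and $p<(r+1)\ell$, then*
$$\|(\mathbb E[Z]-Z-J_r)_+\|_p\le\sqrt{3p}\,\big(\sigma\sqrt n+3\sqrt{V_n}\big)+\frac{9\ell\,(r+1)^{1-1/\ell}}{\big(1-\frac{p}{(r+1)\ell}\big)^{1/p}}\;n^{1/\ell}\Lambda_\ell. \tag{b}$$
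*Without the assumption $\Phi\in\mathbb L^2$, the bound (b) holds for $(-Z-J_r^0)_+$, with $V_n$ replaced by $0$.*

We have not tried to optimize the numerical constants.

## 3 Integrability of the left tail

**Theorem 3.1.** *Let $\ell\ge2$ and assume that $\sup_f\|f_-\|_\ell<\infty$. Let $p\ge2$ and $r:=\lceil p/\ell\rceil-1$. The following are equivalent:*

*(i) $(Z_r)_-\in\mathbb L^p$;*

*(ii) $(Z_n)_-\in\mathbb L^p$ for every $n$;*

*(iii) the sequence $\big(n^{-p/2}(Z_n)_-^p\big)_{n\ge1}$ is uniformly integrable.*

By (1.1), the choice $\ell=2$ is always allowed. The theorem settles the convergence of left moments in the central limit theorem.

**Corollary 3.2.** *In the setting of Theorem 3.1, assume that $\Phi\in\mathbb L^2$ and that $Z_n/\sqrt n$ converges in law to a real random variable $G$. If $(Z_r)_-\in\mathbb L^p$, then*
$$\lim_{n\to\infty}n^{-p/2}\,\mathbb E\big[(\mathbb E[Z_n]-Z_n)_+^p\big]=\mathbb E\big[(\mathbb E[G]-G)_+^p\big]<\infty.$$
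*Otherwise the moments on the left-hand side are infinite for all $n\ge r$.*

For $\ell=2$ and $2<p\le4$, the condition reads $\inf_f f_-\in\mathbb L^p$. So, up to the fourth moment, the supremum defining $\Phi^-$ can be replaced here by an infimum. For $p>4$ this fails, by Remark 3.4.

Define the left tail indices by $\alpha_n:=\sup\{p>0:(Z_n)_-\in\mathbb L^p\}$, so that $\alpha_0=\infty$. They can be described completely.

**Theorem 3.3.** *Let $\ell>2$. A sequence $(\alpha_n)_{n\ge0}$ in $]0,\infty]$ with $\alpha_0=\infty$ is the sequence of left tail indices of some class satisfying (1.1) and $\Lambda_\ell<\infty$ if and only if it is nonincreasing and*
$$\alpha_n<\alpha_{n-1}\quad\Longrightarrow\quad\alpha_n\ge n\ell.$$
*The class can then be chosen finite.*

**Remark 3.4.** Let $\kappa\ge1$ be an integer and let $\beta>2$. The proof provides a finite class whose envelope has Pareto tail $x^{-\beta}$, such that $Z_j\ge0$ for $j<\kappa$ and $\mathbb P(Z_n<-x)$ is of order $x^{-\kappa\beta}$ for each $n\ge\kappa$. For this class $J^0_{\kappa-1}=0$ and $J_{\kappa-1}\le\mathbb E[Z]$.

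Taking $\kappa=r+1$ and $\beta=\ell$ shows that the exponent of $u$ in Theorem 2.1 is optimal for $\ell>2$. When $p>\ell$, taking $\kappa=r$ and $\ell<\beta<p/r$ shows that $r$ cannot be replaced by $r-1$ in Theorem 3.1.

## 4 Application to power-type tails

We consider the multiplier model of [12, Section 2.3]. Let $X_k=(Y_k,U_k)$, where $Y_k\ge0$ is independent of $U_k$. Let $\mathscr G$ be a countable class of measurable functions with values in $[-1,1]$, centered under the law of $U_1$, and let
$$Z_n=\sup_{g\in\mathscr G}\sum_{k=1}^nY_k\,g(U_k).$$
Let $\kappa$ be the least integer $j\ge1$ such that, with positive probability, there exist $t_1,\dots,t_j\ge0$ with $\sup_g\sum_{i\le j}t_i\,g(U_i)<0$. If there is no such integer, then $Z_n\ge0$ almost surely.

**Theorem 4.1.** *Assume that $\kappa<\infty$ and that $H(x):=\mathbb P(Y_1>x)$ is regularly varying with index $-\alpha$, where $\alpha>2$. Let $Y_1^*,\dots,Y_\kappa^*$ be independent, independent of $(U_k)$, with $\mathbb P(Y_i^*>t)=t^{-\alpha}$ for $t\ge1$. Then*
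$$c_*:=\mathbb P\Big(\sup_{g\in\mathscr G}\sum_{i=1}^\kappa Y_i^*g(U_i)<-1\Big)>0.$$
*Moreover, along any sequence of pairs $(n,x)$ with $n\ge\kappa$ and $x/\big(\mathbb E[Z_n]+\sqrt{n\log(n+1)}\big)\to\infty$,*
$$\mathbb P\big(Z_n<\mathbb E[Z_n]-x\big)\sim c_*\binom n\kappa H(x)^\kappa.$$

This covers fixed $n$, and also $x$ proportional to $n$ whenever $E_n\to0$.

**Example 4.2** (Scan statistics)**.** Let $U_k=(\varepsilon_k,T_k)$, where $\varepsilon_k$ is a symmetric sign, $T_k$ is uniform on $[0,1]$, and the two are independent. For $0<\delta<1$, consider
$$Z_n=\sup_A\sum_{k=1}^n\varepsilon_kY_k\mathbf 1_A(T_k),$$
where $A$ runs over the subintervals of $[0,1]$ with rational endpoints and length at least $\delta$. The supremum can be negative only if every such interval contains some $T_k$. If this holds and all signs are negative, then any positive weights make it negative. Since $j$ points cut $[0,1]$ into $j+1$ gaps, $\kappa=\lfloor1/\delta\rfloor$. For $n\ge\kappa$, the left tail index of $Z_n$ is therefore $\alpha\lfloor1/\delta\rfloor$, whereas (1.2) gives at most $\alpha$.

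## 5 Proofs

To prove Theorems 2.1 and 2.3 we may assume that $\mathscr F$ is finite. Indeed, we replace it by its first $M$ elements and keep the quantities $\sigma,\Phi,\Lambda_\ell,E_k,V_n$ of the whole class, which serve only as upper bounds. As $M\to\infty$, the variables $Z_I$ and $\mathbb E[Z\mid X_I]$ converge almost surely, and the inequalities pass to the limit by Fatou's lemma.

We use two standard facts (see [2, Chapter 2]). For $c>0$ and $0<t<3/c$,
$$e^{tw}\le1+tw+\frac{t^2w^2}{2(1-ct/3)}\qquad\text{whenever } w\le c. \tag{5.1}$$
If $\log\mathbb E[e^{tT}]\le vt^2/(2(1-ct/3))$ for all these $t$, then for $z>0$,
$$\mathbb P\big(T>\sqrt{2vz}+cz/3\big)\le e^{-z}. \tag{5.2}$$

Put $\varphi(K):=\mathbb E[Z\mid X_K]$ for $K\subset[n]$. For a random set $L$, the variable $\varphi(L)$ equals $\varphi(K)$ on $\{L=K\}$. Part (a) of the next lemma is Marchina's decomposition, started from $X_K$. We include its proof for completeness.

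**Lemma 5.1.** *Assume that $\mathscr F$ is finite and $\Phi\in\mathbb L^2$. Let $K\subset[n]$, and let $k_1<\dots<k_m$ be the elements of $[n]\setminus K$.*

*(a) One has*
$$Z-\varphi(K)=\sum_{i=1}^m\big(g_i(X_{k_i})+\rho_i(X_{k_i})-P(\rho_i)\big),$$
*where the functions $g_i\in\mathscr C$ and $\rho_i\ge0$ are determined by $X_K,X_{k_1},\dots,X_{k_{i-1}}$, and $P(\rho_i^2)\le\mathbb E[\zeta_{m-i+1}^2]$.*

*(b) There is $g_K\in\mathscr C$, determined by $X_K$, such that for every $L$ with $K\subset L\subset[n]$,*
$$\varphi(L)\ge\varphi(K)+\sum_{k\in L\setminus K}g_K(X_k)-\sqrt{|L|\,V_n}.$$

*Proof.* Identify $x\in\mathcal X$ with the vector $(f(x))_{f\in\mathscr F}$, and put $S_I:=\sum_{k\in I}X_k$. For $v\in\mathbb R^{\mathscr F}$, let
$$F_j(v):=\mathbb E\Big[\max_f\Big(v_f+\sum_{k\le j}f(X_k)\Big)\Big],$$
so that $\varphi(K)=F_m(S_K)$. Let $\tau$ be the first maximizer in a fixed ordering of $\mathscr F$, and let $\gamma_{j,v}:=\sum_f\mathbb P(\tau=f)f\in\mathscr C$. Using $\tau$ as a competitor gives
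$$F_j(v+x_1+\dots+x_i)\ge F_j(v)+\gamma_{j,v}(x_1)+\dots+\gamma_{j,v}(x_i). \tag{5.3}$$
In the same way, since $\tau$ is a symmetric function of $X_1,\dots,X_j$,
$$F_j(v)-F_{j-1}(v)\le\mathbb E[\tau(X_j)]=\frac1j\,\mathbb E\Big[\sum_{k\le j}\tau(X_k)\Big]\le E_j. \tag{5.4}$$

Put $v_i:=S_K+X_{k_1}+\dots+X_{k_i}$, $g_i:=\gamma_{m-i,v_{i-1}}$ and
$$\rho_i(x):=F_{m-i}(v_{i-1}+x)-F_{m-i}(v_{i-1})-g_i(x).$$
Then $0\le\rho_i\le2\Phi$, and
$$P(\rho_i)=F_{m-i+1}(v_{i-1})-F_{m-i}(v_{i-1})\le E_{m-i+1}.$$
The identity in (a) follows by telescoping $F_{m-i}(v_i)$.

Let $j=m-i+1$. If $E_j=0$, then $P(\rho_i^2)=0$. Otherwise put $c=Q(q_j)$ and integrate the inequality $\rho_i^2\le c\rho_i+2\Phi(2\Phi-c)_+$. This gives
$$P(\rho_i^2)\le cE_j+\mathbb E[\zeta_j(\zeta_j-c)]=\mathbb E[\zeta_j^2].$$

For (b), take $g_K:=\gamma_{m,S_K}$. By (5.4),
$$\varphi(L)\ge F_m(S_L)-\sum_{n-|L|<j\le m}E_j.$$
Since $E_j^2\le\mathbb E[\zeta_j^2]$, the last sum is at most $\sqrt{|L|V_n}$. We conclude by (5.3). $\square$

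We now describe the exploration. Suppose that for each $K\subset[n]$ we are given a function $g_K\in\mathscr C$ determined by $X_K$. Put
$$\xi_{K,k}:=-g_K(X_k)\qquad\text{for }k\in[n]\setminus K,$$
and fix thresholds $y_1\ge y_2\ge\dots>0$.

A nonempty set $B\subset[n]\setminus K$ is a *batch for $K$* if $\xi_{K,k}>y_{|B|}$ for every $k\in B$. A set is *accessible* if it is empty, or if it is a disjoint union $B_1\cup\dots\cup B_t$ in which each $B_i$ is a batch for $B_1\cup\dots\cup B_{i-1}$. Whether $K$ is accessible depends on $X_K$ only. The definition also gives the following property.

$(\ast)$ *If $L\setminus K$ contains no batch for $K$, then the $j$-th largest of the numbers $\xi_{K,k}$, $k\in L\setminus K$, is at most $y_j$.*

**Lemma 5.2.** *In the setting of Theorem 2.1, put $N:=r+1$ and*
$$\theta:=\tfrac14u^{1/N},\qquad y_j:=\Lambda_\ell\Big(\frac{2en}{j\theta}\Big)^{1/\ell},\qquad b:=\Lambda_\ell\Big(\frac nN\Big)^{1/\ell}.$$

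*(a) The expected number of accessible sets is at most $2$.*

*(b) With probability at least $1-u/2$, every $L\subset[n]$ contains an accessible set $K$ such that*
$$|K|\le r\qquad\text{and}\qquad\sum_{k\in L\setminus K}(\xi_{K,k}-b)_+\le7W.$$

*Proof.* Given $X_K$, the variables $\xi_{K,k}$ are independent, and each exceeds $y_j$ with probability at most $j\theta/(2en)$. So the conditional expected number of batches of size $j$ for $K$ is at most
$$\frac{n^j}{j!}\Big(\frac{j\theta}{2en}\Big)^j\le(\theta/2)^j.$$
An integer $j\ge1$ can be written in $2^{j-1}$ ways as an ordered sum of positive integers. By successive conditioning, the expected number of accessible sets of size $j$ is therefore at most $\theta^j/2$. Since $\theta\le1/4$, this proves (a). It also shows that, outside an event of probability at most $\theta^N$, all accessible sets have at most $r$ elements.

Put $y:=y_N$, so that $(y/b)^\ell=2e/\theta$, and let $\eta_{K,k}:=(\min(\xi_{K,k},y)-b)_+\in[0,y]$. We have
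$$n\,\mathbb E[\eta_{K,k}\mid X_K]\le\int_b^\infty n\Lambda_\ell^\ell\,w^{-\ell}\,dw=\frac{Nb}{\ell-1}\le Nb.$$
Define $t>0$ by $e^{ty}=y/b$. By convexity, $e^{t\eta}\le1+\eta/b$ for $\eta\in[0,y]$. Hence
$$\mathbb P\Big(\sum_{k\notin K}\eta_{K,k}>\ell Ny\ \Big|\ X_K\Big)\le e^N(b/y)^{\ell N}=(\theta/2)^N.$$
Accessibility of $K$ depends only on $X_K$. By (a), the probability that this inequality occurs for some accessible $K$ is thus at most $2(\theta/2)^N\le\theta^N$.

We work outside the two exceptional events, whose total probability is at most $2\theta^N\le u/2$. Given $L$, let $K$ be a maximal accessible subset of $L$. Then $|K|\le r$, and $L\setminus K$ contains no batch for $K$. By $(\ast)$,
$$\sum_{k\in L\setminus K}(\xi_{K,k}-y)_+\le\sum_{j\le N}(y_j-y)\le y\sum_{j\le N}\big(\sqrt{N/j}-1\big)\le Ny.$$
Now $(\xi_{K,k}-b)_+=\eta_{K,k}+(\xi_{K,k}-y)_+$ and $W=\ell Nb\,u^{-1/(N\ell)}$. So the sum in (b) is at most
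$$(\ell+1)Ny\le\tfrac32\sqrt{8e}\;W\le7W.\qquad\square$$

### 5.1 Proofs of Section 2

*Proof of Theorem 2.1.* Put $z:=\log(6/u)$ and keep the notation of Lemma 5.2. Since $\log6\le\ell N$ and $\log(1/u)\le\ell N(u^{-1/(N\ell)}-1)$, we have
$$bz\le W. \tag{5.5}$$

We first prove (a). Let $g_K$ be the first maximizer of $f\mapsto\sum_{k\in K}f(X_k)$. Then, for every $K$,
$$-Z\le-Z_K+\sum_{k\notin K}\min(\xi_{K,k},b)+\sum_{k\notin K}(\xi_{K,k}-b)_+.$$
Given $X_K$, the terms of the first sum are independent and bounded above by $b$. They have nonpositive means and second moments at most $\sigma^2$. By (5.1) and (5.2), this sum exceeds $\sigma\sqrt{2nz}+bz/3$ with conditional probability at most $e^{-z}$. By Lemma 5.2(a), it does so for some accessible $K$ with probability at most $2e^{-z}=u/3$. Lemma 5.2(b) with $L=[n]$, together with (5.5), gives (a).

We turn to (b). If $\mathbb E[Z]\le\frac12\sqrt{zV_n}$, then (b) follows from (a) and (1.3). This covers the case $V_n=0$. Assume now that $\mathbb E[Z]>\frac12\sqrt{zV_n}$, and put
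$$c:=\sqrt{V_n/z},\qquad q:=P(\Phi>c).$$
Since $E_k$ is nonincreasing, $V_n\ge n\mathbb E[\zeta_n^2]$. If $q_n\le q$, then $Q\ge2c$ on $]0,q_n[$, whence $V_n\ge2cnE_n\ge2c\,\mathbb E[Z]$. This contradicts our assumption. Therefore $q_n>q$, so that $V_n\ge4nP(\Phi^2\mathbf 1_{\Phi>c})$. Consequently
$$nq\le z/4\qquad\text{and}\qquad nP(\Phi\mathbf 1_{\Phi>c})\le\tfrac14\sqrt{zV_n}. \tag{5.6}$$

Let $L:=\{k\in[n]:\Phi(X_k)>c\}$. For each fixed $K$, Lemma 5.1(a) gives $\varphi(K)-Z=\Xi_K+R_K$, where
$$\Xi_K:=-\sum_ig_i(X_{k_i}),\qquad R_K:=\sum_i\big(P(\rho_i)-\rho_i(X_{k_i})\big).$$
We bound the Laplace transforms of $\Xi_L$, $R_L$ and $|L|$.

Let $0<t<3/c$ and $g\in\mathscr C$. By (5.1) and $P(g)=0$,
$$P\big(e^{-tg}\mathbf 1_{\Phi\le c}\big)\le\beta:=1-q+tP(\Phi\mathbf 1_{\Phi>c})+\frac{\sigma^2t^2}{2(1-ct/3)}.$$
Successive conditioning gives $\mathbb E[e^{t\Xi_K}\mathbf 1_{L=K}]\le q^{|K|}\beta^{n-|K|}$. Summing over $K$ and using (5.6), we get
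$$\log\mathbb E[e^{t\Xi_L}]\le n\log(q+\beta)\le\frac t4\sqrt{zV_n}+\frac{n\sigma^2t^2}{2(1-ct/3)}.$$

Next, $e^{-w}\le1-w+w^2/2$ for $w\ge0$. Since $\rho_i\ge0$, it follows that $\mathbb E[e^{tR_K}\mid X_K]\le e^{t^2V_n/2}$ for all $t>0$. Hence
$$\mathbb E[e^{tR_L}]\le(1+q)^ne^{t^2V_n/2}\le e^{z/4+t^2V_n/2}.$$
Finally, $\mathbb E[e^{|L|}]\le e^{(e-1)nq}\le e^{z/2}$.

These three bounds show that, with probability at least $1-3e^{-z}=1-u/2$,
$$\Xi_L\le\sigma\sqrt{2nz}+\tfrac7{12}\sqrt{zV_n},\qquad R_L\le\sqrt{5zV_n/2},\qquad|L|\le3z/2. \tag{5.7}$$

Apply Lemma 5.2(b) to the functions $g_K$ of Lemma 5.1(b). With probability at least $1-u$, (5.7) holds and there is $K\subset L$ with $|K|\le r$ such that
$$\varphi(K)-\varphi(L)\le b|L|+7W+\sqrt{|L|V_n}\le9W+\sqrt{3zV_n/2}.$$
It remains to write
$$\mathbb E[Z]-Z=\big(\mathbb E[Z]-\varphi(K)\big)+\big(\varphi(K)-\varphi(L)\big)+\Xi_L+R_L.$$
The first term is at most $J_r$, and $7/12+\sqrt{5/2}+\sqrt{3/2}\le3\sqrt2$. This proves (b). $\square$

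*Proof of Corollary 2.2.* Take $\ell=2$ and $r=\lfloor\log(1/u)\rfloor$ in Theorem 2.1. Then $\log(1/u)\le r+1\le\log(6/u)$, so $W\le2\sqrt e\,\sigma\sqrt{n\log(6/u)}$. Finally $18\sqrt e+\sqrt2\le32$. $\square$

*Proof of Theorem 2.3.* We use the functions $g_K$ of Lemma 5.1(b) and the thresholds $y_j:=\sigma\sqrt{n/(j\theta)}$. Thus $P(g<-y_j)\le j\theta/n$ for $g\in\mathscr C$. Put $x':=x-2s_n\sqrt{r/\theta}$. Order the subsets of $[n]$ by cardinality, and then lexicographically.

For $I\subset[n]$, the *exploration of $I$* starts from $K=\varnothing$ and repeats the following step. If $\mathbb E[Z]-\varphi(K)>x'$, it stops and succeeds. Otherwise it adds to $K$ the first batch for $K$ contained in $I$. If there is no such batch, it stops and fails. Let $A_K$ be the event that the exploration of $K$ succeeds with final set $K$. This event depends on $X_K$ only.

Suppose that $|I|\le r$ and $\mathbb E[Z]-\varphi(I)>x$. If the exploration of $I$ failed at a set $K$, then $(\ast)$ and Lemma 5.1(b) would give
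$$\varphi(K)-\varphi(I)\le\sum_{j\le r}y_j+\sqrt{rV_n}\le2s_n\sqrt{r/\theta}.$$
Then $\mathbb E[Z]-\varphi(K)>x'$, a contradiction. So the exploration of $I$ succeeds at some $K$. The exploration of this set $K$ selects the same batches, so $A_K$ occurs. Hence
$$\mathbb P(J_r>x)\le\sum_{|K|\le r}\mathbb P(A_K). \tag{5.8}$$

On $A_K$, let $\varnothing=K_0\subset\dots\subset K_t=K$ be the successive sets, and let $j_i:=|K_i\setminus K_{i-1}|$. Define
$$\Gamma:=\{w\in\mathcal X:\ -g_{K_{i-1}}(w)\le y_{j_i}\text{ for }1\le i\le t\},\qquad q:=1-P(\Gamma).$$
Then $q\le|K|\theta/n$, so $q\le1/2$ and $nq\le r\theta$. Let $C_K$ be the event that $A_K$ occurs and $X_k\in\Gamma$ for all $k\notin K$. On $A_K$,
$$\mathbb P(C_K\mid X_K)\ge(1-q)^n\ge e^{-2r\theta}. \tag{5.9}$$
On $C_K$, no batch for $K_{i-1}$ of size at most $j_i$ contains an index outside $K$, because the thresholds are nonincreasing. So the exploration of $[n]$ also ends at $K$. The events $C_K$ are therefore pairwise disjoint.

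Given $X_K$ and $C_K$, the other observations are independent with law $P':=P(\,\cdot\mid\Gamma)$. By Lemma 5.1(a), $Z-\varphi(K)=\sum_ih_i(X_{k_i})$, where the functions $h_i$ are predictable and
$$P(h_i)=0,\qquad P(h_i^2)\le a_i^2,\qquad a_i:=\sigma+\|\zeta_{m-i+1}\|_2.$$
Minkowski's inequality gives $\sum_ia_i^2\le s_n^2$. Moreover $P'(h_i^2)\le2a_i^2$, and the Cauchy–Schwarz inequality gives
$$|P'(h_i)|\le a_i\sqrt{q/(1-q)}\le a_i\sqrt{2q}.$$
Under the conditional law, $Z-\varphi(K)$ is thus the sum of a drift at most $s_n\sqrt{2r\theta}$ and a centered martingale of variance at most $2s_n^2$. By Cantelli's inequality,
$$Z-\varphi(K)\le s_n\sqrt{2r\theta}+s_n\sqrt{2/(r\theta)}\le3s_n\sqrt{r/\theta}$$
with conditional probability at least $1/(1+r\theta)\ge e^{-r\theta}$. When this holds, $\mathbb E[Z]-Z\ge x-5s_n\sqrt{r/\theta}$. We sum over $K$ and use (5.8) and (5.9). $\square$

*Proof of Corollary 2.4.* Theorem 2.1 bounds the tail quantile functions of $(\mathbb E[Z]-Z-J_r)_+$ and $(-Z-J_r^0)_+$. We take $\mathbb L^p$ norms of these bounds with respect to $u\in\,]0,1[$, using
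$$\big\|\sqrt{2\log(6/u)}\big\|_p^2\le2\log6+p\le3p,\qquad\big\|u^{-1/((r+1)\ell)}\big\|_p=\Big(1-\frac p{(r+1)\ell}\Big)^{-1/p}.$$
This gives (b) and the last assertion.

Now take $\ell=2$ and $r=\lfloor p\rfloor$, so that $p<r+1\le3p/2$. The last term of (b) is then at most $18\sigma\sqrt{3np}$. Since $19\sqrt3\le33$, the upper bound in (a) follows.

For the lower bound, integrate Theorem 2.3 with $\theta=1/5$ against $px^{p-1}dx$ on $]0,\infty[$. We get
$$\|(\mathbb E[Z]-Z)_+\|_p+5s_n\sqrt{5r}\ge e^{-3r/(5p)}\|J_r\|_p\ge\tfrac12\|J_r\|_p,$$
and $5\sqrt5\le12$. $\square$

### 5.2 Proofs of Section 3

For $j<k$ we have $Z_k\le Z_j+Z_{[k]\setminus[j]}$, and the last variable is finite and independent of $Z_j$. If $C$ is one of its medians, then
$$\mathbb P(Z_j<-x-C)\le2\,\mathbb P(Z_k<-x). \tag{5.10}$$
In particular, $(Z_k)_-\in\mathbb L^p$ implies $(Z_j)_-\in\mathbb L^p$.

*Proof of Theorem 3.1.* Clearly (iii) implies (i).

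Assume (i) and fix $n$. By (5.10), $J_r^0\in\mathbb L^p$. Enumerate $\mathscr F=\{f_1,f_2,\dots\}$ and let $y>0$. For $K\subset[n]$, let $g_K$ be the first function such that $\sum_{k\in K}g_K(X_k)\ge Z_K-y$. Note that $g_\varnothing=f_1$.

Starting from $K=\varnothing$, add to $K$ the first index $k\notin K$ with $g_K(X_k)<-y$, as long as there is one. If this procedure stops with $|K|\le r$, then $Z_n\ge-J_r^0-(n+1)y$. Summing over the possible first $r+1$ indices and conditioning successively, we obtain
$$\mathbb P\big(-Z_n-J_r^0>(n+1)y\big)\le n^{r+1}\,P(f_1<-y)\,(\Lambda_\ell/y)^{r\ell}.$$
Since $(f_1)_-\in\mathbb L^\ell$, the right-hand side is integrable against $y^{(r+1)\ell-1}dy$. Thus $(-Z_n-J_r^0)_+\in\mathbb L^{(r+1)\ell}\subset\mathbb L^p$, which gives (ii).

Assume (ii) and put $r':=\lfloor p/\ell\rfloor$. Choose $p'\in\,]p,(r'+1)\ell[$. By Corollary 2.4, the sequence $(-Z_n-J_{r'}^0)_+/\sqrt n$ is bounded in $\mathbb L^{p'}$. Moreover, for any $C>0$,
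$$\mathbb E\big[(J^0_{r'})^p\big]\le C^p+\sum_{j\le r'}n^j\,\mathbb E\big[(Z_j)_-^p\mathbf 1_{Z_j<-C}\big].$$
Since $r'\le p/2$, letting $n$ and then $C$ tend to infinity shows that $J^0_{r'}/\sqrt n\to0$ in $\mathbb L^p$. This proves (iii). $\square$

*Proof of Corollary 3.2.* The Efron–Stein inequality gives $\operatorname{Var}Z_n\le nP(\Phi^2)$. Since $Z_n/\sqrt n$ is tight, it is then bounded in $\mathbb L^2$, and so $\mathbb E[Z_n]/\sqrt n\to\mathbb E[G]$. The first assertion follows from Theorem 3.1(iii), and the second from (5.10). $\square$

*Proof of Theorem 3.3.* The indices are nonincreasing by (5.10). Suppose that $\alpha_n<p<\min(\alpha_{n-1},n\ell)$ for some $p$. Then $J^0_{n-1}\in\mathbb L^p$. By Theorem 2.1(a) with $r=n-1$, also $(-Z_n-J^0_{n-1})_+\in\mathbb L^p$. So $(Z_n)_-\in\mathbb L^p$, a contradiction. The condition is therefore necessary.

Conversely, let $(\alpha_n)$ satisfy the condition, and let $D:=\{j\ge1:\alpha_j<\alpha_{j-1}\}$. If $D$ is empty, the class $\{\varepsilon,-\varepsilon\}$ works, where $\varepsilon$ is a symmetric sign. Otherwise $D$ is finite, because $j\ell\le\alpha_{\min D}<\infty$ for $j\in D$.

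Let an observation consist of a label, a sign and a size. The label $(j,i)$ is uniform among the pairs with $j\in D$ and $i\in[j]$. The sign $\varepsilon$ is symmetric and independent of the rest. Given the label, the size $Y$ has tail $t^{-\alpha_j/j}$ for $t\ge1$. For $w\in\prod_{j\in D}[j]$, define
$$f_w(j,i,\varepsilon,Y):=\varepsilon Y\,\mathbf 1_{w_j=i}.$$
Since $\alpha_j/j\ge\ell>2$, this finite class satisfies (1.1) and $\Lambda_\ell\le1$. Let $\Sigma_{j,i}$ be the sum of the $\varepsilon_kY_k$ over the observations with label $(j,i)$. Then
$$Z_n=\sum_{j\in D}\ \max_{i\in[j]}\Sigma_{j,i}.$$

Let $x>0$. If $Z_n<-x$, then for some $j\in D$ all the sums $\Sigma_{j,1},\dots,\Sigma_{j,j}$ are below $-x/|D|$. This requires $j\le n$, and $j$ observations of type $j$ with size larger than $x/(n|D|)$. Hence $\mathbb P(Z_n<-x)$ vanishes if $n<\min D$, and is $O(x^{-\alpha_n})$ otherwise.

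On the other hand, for $j\in D$, we have $Z_j<-x$ as soon as the first $j$ observations have labels $(j,1),\dots,(j,j)$, negative signs and sizes larger than $x$. This has probability of order $x^{-\alpha_j}$. By (5.10), $\mathbb P(Z_n<-x)$ is of exact order $x^{-\alpha_n}$ for $n\ge\min D$. $\square$

### 5.3 Proof of Section 4

*Proof of Theorem 4.1.* By the definition of $\kappa$, almost surely $Z_I\ge0$ whenever $|I|<\kappa$. Removing the $k$-th observation changes a supremum by at most $Y_k$. Therefore, almost surely, for $x>0$,
$$|I|=\kappa\ \text{ and }\ Z_I<-x\quad\Longrightarrow\quad Y_k>x\ \text{ for all }k\in I. \tag{5.11}$$

The random function $\psi(t):=\sup_g\sum_{i\le\kappa}t_i\,g(U_i)$ is continuous and positively homogeneous. With positive probability it is negative at some point of $]0,\infty[^\kappa$. It is then smaller than $-1$ on a nonempty open subset of $]1,\infty[^\kappa$, so $c_*>0$.

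The set $\{\psi=-1\}$ meets each ray at most once, so it is Lebesgue null. Given $Y_1>x$, the ratio $Y_1/x$ converges in law to $Y_1^*$. Together with (5.11), this yields
$$\mathbb P(Z_\kappa<-x)\sim c_*H(x)^\kappa\qquad\text{as }x\to\infty. \tag{5.12}$$

Consider now a sequence $(n,x)$ as in the statement, and put $\pi:=\binom n\kappa H(x)^\kappa\ge(nH(x)/\kappa)^\kappa$. Along this sequence, $x\to\infty$, $n\log x=o(x^2)$ and $nH(x)\to0$. Fix $\epsilon\in\,]0,1/2[$.

For the upper bound, choose $\ell\in\,]2,\alpha[$, and then $r\ge\kappa$ such that $2+(\kappa\alpha+1)/(r+1)<\ell$. Apply Theorem 2.1(a) with $u=x^{-\kappa\alpha-1}=o(\pi)$. Since $\Lambda_\ell\le\|Y_1\|_\ell$ and eventually $n\le x^2$, we have $W=o(x)$. The Gaussian term and $\mathbb E[Z_n]$ are also $o(x)$. Hence
$$\mathbb P(Z_n<\mathbb E[Z_n]-x)\le\mathbb P\big(J_r^0>(1-\epsilon)x\big)+o(\pi).$$
Outside an event of probability at most $(nH(\epsilon x/r))^{\kappa+1}=o(\pi)$, at most $\kappa$ of the $Y_k$ exceed $\epsilon x/r$. In that case $J_r^0\le J_\kappa^0+\epsilon x$. A union bound and (5.12) give
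$$\limsup\ \pi^{-1}\,\mathbb P(Z_n<\mathbb E[Z_n]-x)\le c_*(1-2\epsilon)^{-\kappa\alpha}.$$

For the lower bound, put $x_1:=(1+\epsilon)x$. By (5.11), the events
$$\{Z_I<-x_1\}\cap\{Y_k\le x_1\text{ for all }k\notin I\},\qquad|I|=\kappa,$$
are almost surely disjoint. Therefore
$$\mathbb P(J_\kappa^0>x_1)\ge\binom n\kappa\,\mathbb P(Z_\kappa<-x_1)\,\big(1-nH(x_1)\big).$$
Since $s_n=O(\sqrt n)=o(x)$, Theorem 2.3 with $r=\kappa$ and $\theta=\epsilon$, combined with (1.3) and (5.12), gives
$$\liminf\ \pi^{-1}\,\mathbb P(Z_n<\mathbb E[Z_n]-x)\ge c_*\,e^{-3\kappa\epsilon}(1+\epsilon)^{-\kappa\alpha}.$$
Letting $\epsilon$ tend to $0$ completes the proof. $\square$
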